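# Instance-Optimal Coresets for the Geometric Median

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for the geometric median of $P\subset\mathbb R^d$ is a weighted set that reproduces $\sum_{p\in P}\|p-c\|$ within a factor $1\pm\varepsilon$ for every $c\in\mathbb R^d$. In fixed dimension, Afshani and Schwiegelshohn obtained the worst-case size $\tilde O(\varepsilon^{-d/(d+1)})$. We determine the optimal size for *every* input: up to a factor $2^{O(d)}$, it is the value of an explicit facility location problem. A deterministic algorithm, linear in $|P|$, attains this size with positively weighted input points, while the lower bound allows arbitrary points and real weights. In unrestricted dimension, we compute in randomized polynomial time a coreset within a factor $O(\sqrt d\log^6(1/\varepsilon))$ of the smallest one with non-negative weights.

## 1. Introduction

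When a data set is too large to be queried directly, a standard remedy is to replace it by a coreset, a small weighted set that answers every query almost correctly. Coresets of different parts of the data can be merged, so they are also a basic tool in streaming and distributed computation (Bentley & Saxe, 1980). In all these uses, the saving is governed by the size of the coreset.

One of the simplest clustering objectives is the geometric median. Let $P\subset\mathbb R^d$ consist of $n$ points, possibly repeated but not all equal, and let $\operatorname{cost}(c)=\sum_{p\in P}\|p-c\|$. For $0<\varepsilon\le 1/2$, a finite set $S\subset\mathbb R^d$ with weights $w_s$ is an *$\varepsilon$-coreset* if

$$\Big|\operatorname{cost}(c)-\sum_{s\in S}w_s\|s-c\|\Big|\le\varepsilon\operatorname{cost}(c)\qquad\text{for all }c\in\mathbb R^d.$$

Every input has a coreset of size $\tilde O(\varepsilon^{-2})$ (Cohen-Addad et al., 2021) and one of size $\tilde O(\sqrt d/\varepsilon)$ (Huang et al., 2023). Afshani & Schwiegelshohn (2024) gave a deterministic construction of size $\tilde O(2^{O(d)}\varepsilon^{-d/(d+1)})$. They also used a grid to show that the exponent is optimal for coresets made of input points.

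These results describe the hardest inputs. They do not tell us how many points a given data set needs, and even an exactly tight worst-case bound can exceed that number by a power of $1/\varepsilon$. We ask whether the smallest coreset of a given input can be characterized, and approximately computed.

### 1.1. Our Contribution

The answer is given by the quantity

$$\kappa(P,\varepsilon)=\min_{\emptyset\ne F\subset\mathbb R^d}\ \Big\{|F|+\frac1\varepsilon\sum_{p\in P}\frac{\operatorname{dist}(p,F)}{\operatorname{cost}(p)}\Big\}.$$

This is an uncapacitated facility location problem with weighted clients.

**Theorem 1.1.** *For every $P$ and $\varepsilon$, an $\varepsilon$-coreset $S\subseteq P$ with positive weights can be computed*

*(a) with $|S|\le2^{O(d)}\kappa(P,\varepsilon)$, deterministically, in time $2^{O(d)}\varepsilon^{-O(1)}n$;*

*(b) with $|S|=O(\sqrt d\log^2(1/\varepsilon)\,\kappa(P,\varepsilon))$, with probability at least $9/10$, in time $O(nd)+d\,\varepsilon^{-O(1)}$.*

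The matching lower bound holds for each individual input and at the same accuracy.

**Theorem 1.2.** *For every $P$ and $\varepsilon$, every $\varepsilon$-coreset $S\subset\mathbb R^d$ satisfies*

*(a) $|S|\ge2^{-O(d)}\kappa(P,\varepsilon)$, even if negative weights are allowed;*

*(b) $|S|=\Omega(\kappa(P,\varepsilon)/\log^4(1/\varepsilon))$, with an absolute constant, if the weights are non-negative.*

Thus the minimum coreset problem has a constant-factor approximation in every fixed dimension. For non-negative weights, it has an $O(\sqrt d\log^6(1/\varepsilon))$-approximation in all dimensions.

Afshani & Schwiegelshohn (2024) asked whether non-input points lead to smaller coresets. By parts (a), there is no input on which they save more than a factor $2^{O(d)}$. Their main theorem is recovered, without its logarithmic factors, as the case $d'=d$ of the following corollary.

**Corollary 1.3.** *Let $d'\ge1$. Suppose that for all $R>0$ and integers $k\ge1$, the points of $P$ in any ball of radius $R$ can be covered by $k$ balls of radius $O(Rk^{-1/d'})$. (This always holds for $d'=d$.) Then $\kappa(P,\varepsilon)=O(\varepsilon^{-d'/(d'+1)})$, so $P$ has a coreset of size*

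$$O\big(\min\{2^{O(d)},\ \sqrt d\log^2(1/\varepsilon)\}\cdot\varepsilon^{-d'/(d'+1)}\big).$$

*Conversely, some inputs have $\kappa(P,\varepsilon)=\Omega(\varepsilon^{-d/(d+1)}/\sqrt d)$.*

The factor $\sqrt d$ in Theorem 1.1(b) cannot be replaced by a smaller power of $d$. Indeed, $\kappa=O(1/\varepsilon)$ always holds, while $\Omega(\varepsilon^{-2})$ points can be necessary for $d=\Theta(\varepsilon^{-2})$ (Cohen-Addad et al., 2022).

### 1.2. Related Work

On the line, Har-Peled & Kushal (2007) cut the input into buckets of small median cost, and Huang et al. (2023) let the budget of a bucket grow with the cost function near it. The parameter $\kappa$ can be viewed as a higher-dimensional version of their bucket count.

Bounds beyond the worst case are known for classes of inputs, such as stable clustering instances (Bansal et al., 2024). Carmel et al. (2026) give optimal bounds for a relaxed notion of median coreset. We know of no earlier characterization of the optimal size for each input.

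Several of our tools have earlier sources. Cancelling Taylor coefficients by linear algebra is the method of Afshani & Schwiegelshohn (2024), and the use of both inner and outer expansions comes from the fast multipole method (Greengard & Rokhlin, 1987). Our covering lemma is a relative of linear-size approximate Voronoi diagrams (Arya & Malamatos, 2002). Polyharmonic fundamental solutions are standard in spline approximation (DeVore & Ron, 2010), as is stereographic projection for powers of the distance (Lieb, 1983).

Our high-dimensional construction adapts the discrepancy approach of Karnin & Liberty (2019) and Huang et al. (2023). The high-dimensional lower bound uses an energy in the spirit of Alexander (1990), together with a rank argument akin to that of Vybíral (2020).

### 1.3. Notations

The notation $O_d(\cdot)$ hides factors $2^{O(d)}$, and all other implied constants are absolute. Running times count operations on real numbers, including square roots, logarithms and rounding. Balls $B(z,r)$ are closed.

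Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$. We view it inside $\mathbb R^D$, where $D$ is the odd member of $\{d+1,d+2\}$. Weighted point sets are written as finitely supported measures. The *potential* of a signed measure $\eta$ is

$$U_\eta(q)=\int\|x-q\|\,d\eta(x).$$

We write $\|U_\eta\|_\infty$ and $\|U_\eta\|_{\mathbb S}$ for its supremum norms on $\mathbb R^D$ and on $\mathbb S$. The former is finite when $\eta$ has total mass zero. For a non-negative measure $\mu$ on $\mathbb S$, put

$$\Phi(\mu,\lambda)=\min_{\emptyset\ne F\subset\mathbb S}\Big\{|F|+\frac1\lambda\int\operatorname{dist}(x,F)\,d\mu\Big\}.$$

Note that $\Phi(\mu,\lambda)\le\Phi(\mu,\lambda/t)\le t\,\Phi(\mu,\lambda)$ for $t\ge1$.

A *ring* is a set $A=A(z,a,b)=\{x\in\mathbb R^D:a<\|x-z\|<b\}$ with $0\le a<b\le\infty$. Its widening by a factor $t\ge1$ is $tA=A(z,a/t,tb)$.

### 1.4. Organization and a Summary of Our Techniques

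Section 2 shows that if a wide ring contains no atoms, then $O_d(1)$ linear equations force the error in its middle to be at most half the *global* maximum error.

Section 3 covers space by $O_d(\kappa)$ rings of small connection cost and imposes these equations for each of them. The maximum error $M$ then satisfies $M\le O(\varepsilon)+M/2$. We never add up the errors of different cells or scales, which is why no logarithm appears.

Section 4 shows that the points of any coreset form a good set of facilities. In fixed dimension this uses the same rings. In high dimension it uses a spectral bound on transportation cost.

## 2. Controlling the Additive Error

We first bound integrals of smooth functions by the potential. Let $m=(D+1)/2$. For a function $\phi$ of class $C^{D+1}$ on a given region, let $[\phi]$ be the supremum of $|\partial_v^j\phi(x)|/j!$ over points $x$ of the region, unit vectors $v$, and $0\le j\le D+1$. The Leibniz rule gives $[\phi_1\phi_2]\le(D+2)[\phi_1][\phi_2]$.

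Fix the cutoff $\chi$ that equals $1$ on $B(0,1)$, equals $0$ outside $B(0,2)$, and in between is

$$\chi(x)=\int_{\|x\|^2}^4\big((u-1)(4-u)\big)^{D+1}du\Big/\int_1^4\big((u-1)(4-u)\big)^{D+1}du.$$

It is radially non-increasing and of class $C^{D+1}$. The polynomial above is $O_d(1)$ at complex points of norm at most $3$, so Cauchy's estimates give $[\chi]=O_d(1)$.

**Lemma 2.1.** *Let $\eta$ be a signed measure on $\mathbb R^D$.*

*(i) If $\phi\in C^{D+1}$ vanishes outside $B(0,2)$ and $\alpha\in\mathbb R$, then $|\int\phi\,d\eta|\le O_d([\phi])\sup_{B(0,2)}|U_\eta-\alpha|$.*

*(ii) For $\psi_{z,r}(x)=\|x-z\|\,\chi((x-z)/r)$, we have $|\int\psi_{z,r}\,d\eta|\le O_d(1)\sup_{B(z,2r)}|U_\eta|$.*

*Proof.* Applying $\Delta\|x\|^k=k(k+D-2)\|x\|^{k-2}$ a total of $m-1$ times turns $\|x\|$ into a multiple of the Newton kernel $\|x\|^{2-D}$. One more application gives, as distributions,

$$\Delta^m\|x\|=c_D\delta_0,\qquad |c_D|=D!\operatorname{vol}B(0,1).$$

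Hence a compactly supported $\phi$ equals $c_D^{-1}\|\cdot\|*\Delta^m\phi$. As $\Delta^m\phi$ has integral zero,

$$\int\phi\,d\eta=c_D^{-1}\int(U_\eta(q)-\alpha)\,\Delta^m\phi(q)\,dq.\tag{1}$$

For a uniformly random unit vector $v$,

$$\Delta^m=\frac{D(D+2)\cdots(D+2m-2)}{(2m-1)!!}\ \mathbb E_v\,\partial_v^{2m}.$$

The fraction is at most $(2D)^m/m!\le(4e)^m$, so $|\Delta^m\phi|\le(4e)^m(D+1)!\,[\phi]$. Thus $\|\Delta^m\phi\|_{L^1}/|c_D|=O_d([\phi])$, which proves (i).

For (ii), translate and scale so that $z=0$ and $r=1$. Both sides scale by the same factor. Then $\Delta^m\psi_{0,1}$ is $c_D\delta_0$ plus a function supported on the shell $1\le\|x\|\le2$. For $x$ in this shell, $\zeta\mapsto(\|x\|^2+2\zeta\langle x,v\rangle+\zeta^2)^{1/2}$ is holomorphic and bounded by $3$ for $|\zeta|\le1/3$. So $[\psi_{0,1}]=O_d(1)$ on the shell. It follows that $\Delta^m\psi_{0,1}/c_D$ is a measure of total variation $O_d(1)$, and (1) applies to this measure. $\square$

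The next lemma is the main tool of the deterministic construction.

**Lemma 2.2.** *For every ring $A$ there are $O_d(1)$ explicit linear functionals on measures with the following property. If $\eta$ has no atoms in $18A$ and the functionals vanish on $\eta$, then $\sup_A|U_\eta|\le\frac12\|U_\eta\|_\infty$.*

*Proof.* We start with a one-sided estimate. Suppose that a signed measure $\xi$ has no atoms in $A(0,1,2)$, and that its restriction $\xi_0$ to $B(0,1)$ annihilates all polynomials of degree at most $k$. We claim that for every $\alpha\in\mathbb R$,

$$|U_{\xi_0}(q)|\le O_d(2^{-k})\sup_{B(0,2)}|U_\xi-\alpha|\qquad\text{if }\|q\|\ge18.\tag{2}$$

The function $g(x)=(\sum_i(q_i-x_i)^2)^{1/2}$ is holomorphic and bounded by $2\|q\|$ on the complex ball $\|x\|\le\|q\|/3$. Its homogeneous Taylor term of degree $j$ is therefore at most $2\|q\|(3\|x\|/\|q\|)^j$ in modulus. Let $f$ be the sum of the terms of degree greater than $k$. For complex $x$ with $\|x\|\le3$,

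$$|f(x)|\le4\|q\|(9/\|q\|)^{k+1}\le36\cdot2^{-k}.$$

Cauchy's estimates give $[\chi f]=O_d(2^{-k})$. Since $U_{\xi_0}(q)=\int f\,d\xi_0=\int\chi f\,d\xi$, Lemma 2.1(i) proves (2).

Now let $A=A(0,a,b)$, and write $\eta=\eta_{\rm in}+\eta_{\rm out}$ for the parts on $\|x\|\le a/18$ and $\|x\|\ge18b$.

*The inner part.* If $a=0$, we require $\eta(\{0\})=0$, so that $\eta_{\rm in}=0$. Otherwise scale so that $a=18$, and require all moments of $\eta_{\rm in}$ of degree at most $k$ to vanish. By (2), $|U_{\eta_{\rm in}}|\le O_d(2^{-k})\|U_\eta\|_\infty$ on $A$.

*The outer part.* If $b=\infty$ there is none. Otherwise scale so that $b=1/18$. Put $x^*=x/\|x\|^2$ and $\eta^*=\sum_{x\ne0}\eta(\{x\})\|x\|\delta_{x^*}$. The identity $\|x\|\,\|x^*-y\|=\|y\|\,\|x-y^*\|$ gives

$$U_{\eta^*}(y)+\eta(\{0\})=\|y\|\,U_\eta(y^*).$$

On $B(0,2)$ this is at most $2\|U_\eta\|_\infty$ in absolute value. The measure $\eta^*$ has no atoms in $A(0,1,2)$, and its restriction to $B(0,1)$ is $\eta_{\rm out}^*$. We require the moments of $\eta^*_{\rm out}$ of degree at most $k$ to vanish. For $q\in A$ we have $\|q^*\|>18$, so (2) gives

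$$|U_{\eta_{\rm out}}(q)|=\|q\|\,|U_{\eta^*_{\rm out}}(q^*)|\le O_d(2^{-k})\|U_\eta\|_\infty.$$

For a suitable $k=O(d)$, each part contributes at most $\frac14\|U_\eta\|_\infty$. All requirements are linear in $\eta$, and there are at most $2\binom{k+D}{D}=O_d(1)$ of them. $\square$

## 3. Building the Coreset

We first solve an additive problem on the sphere. We then show that it is equivalent to the coreset problem, and finally give the two algorithms of Theorem 1.1.

### 3.1. A Base Coreset

**Proposition 3.1.** *Let $\mu\ge0$ have $n$ atoms on $\mathbb S$, and let $\lambda>0$. In deterministic time $O_d(n^{O(1)})$ one can compute a measure $\nu\ge0$ of the same mass, supported on $O_d(\Phi(\mu,\lambda))$ atoms of $\mu$, with $\|U_{\mu-\nu}\|_\infty\le6\lambda$.*

**A cover by rings.** We need two geometric lemmas.

**Lemma 3.2.** *For every finite non-empty $X\subset\mathbb R^D$ one can compute, in time $O_d(|X|^{O(1)})$, a family of $O_d(|X|)$ rings such that*

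*(i) $90A\cap X=\emptyset$ for each ring $A$ of the family;*

*(ii) each $x\notin X$ lies in a ring $A(z,a,b)$ of the family with $\frac12\|x-z\|\le\operatorname{dist}(x,X)\le1000\|x-z\|$.*

*Proof.* Order $X$ by repeatedly taking the point farthest from those already taken (Gonzalez, 1985). Let $\rho(y)$ be the distance from $y$ to its predecessors, with $\rho=\infty$ for the first point. Points with $\rho\ge r$ are at mutual distance at least $r$. The greedy choice also gives:

$(*)$ If $y$ is the first point of $X$ in $B(x,R)$, then $\rho(y)\ge R-\operatorname{dist}(x,X)$.

Indeed, the point of $X$ nearest to $x$ is at least this far from all predecessors of $y$.

Consider the pairs $(y,j)\in X\times\mathbb Z$ with $2^j\le2\rho(y)$, and let $A_{y,j}=A(y,2^{j-1},2^{j+1})$. Call such a pair *good* if $90A_{y,j}$ misses $X$, and *bad* otherwise.

We claim that there are $O_d(|X|)$ bad pairs. If $(y,j)$ is bad, some $x'\in X$ has $R=\|x'-y\|=\Theta(2^j)$. Let $y'$ be the first point in $B(x',R/2)$. Then $y'\ne y$, and $\rho(y')\ge R/2$ by $(*)$. The later point $u$ among $y,y'$ satisfies

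$$\min\{2^{j-1},R/2\}\le\rho(u)\le\|y-y'\|\le3R/2.$$

Charge the pair to $u$. Since $\rho(u)=\Theta(2^j)$, a fixed $u$ is charged for $O(1)$ values of $j$. For each value, the points $y$ involved are $2^{j-1}$-separated and within distance $O(2^j)$ of $u$. There are $O_d(1)$ of them by a volume argument, which proves the claim.

The family has two kinds of rings.

- For each $y$, take the union of the $A_{y,j}$ over each maximal run of consecutive good indices $j$. Such a union, finite or infinite, is a ring satisfying (i). The number of runs is at most one more than the number of bad pairs at $y$.
- For each bad pair, put $r=2^j/1000$ and choose $O_d(1)$ grid points $z$ whose $r$-balls cover $B(y,2^{j+2})$. Take those rings $A(z,r,5r)$ that satisfy (i).

To prove (ii), let $\delta=\operatorname{dist}(x,X)>0$ and let $y$ be the first point in $B(x,2\delta)$. Choose $j$ with $2^j\le\|x-y\|<2^{j+1}$. By $(*)$, $2^j\le2\delta\le2\rho(y)$, so $(y,j)$ is one of our pairs. If it is good, the ring of its run satisfies (ii).

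If it is bad, then $500r\le\delta<2000r$. Choose a grid point $z$ within distance $r$ of $x+3re_1$. Then $2r\le\|x-z\|\le4r$, and $90A(z,r,5r)\subset B(x,454r)$ misses $X$. This ring belongs to the family and satisfies (ii). $\square$

**Lemma 3.3.** *Let $\tau\ge0$ have total mass $T$, and let $\lambda>0$. In polynomial time one can compute a set $X_0$ of at most $2T/\lambda$ points that meets $5A$ for every ring $A$ with $\tau(A)\ge\lambda$.*

*Proof.* While the remaining mass is at least $\lambda$, choose a smallest ball $B(y,r)$ that is centered at an atom and has remaining mass at least $\lambda$. Delete the mass in it, and add $y\pm re_1$ to $X_0$. There are at most $T/\lambda$ steps.

Let $A=A(z,a,b)$ have $\tau(A)\ge\lambda$. Some chosen ball meets $A$, and we let $B(y,r)$ be the first. When it was chosen, all the mass of $A$ was still present, so $r\le2b$. Since the ball meets $A$, we have $a-r<\|y-z\|<b+r$. The point among $y\pm re_1$ that is farther from $z$ is at distance at least $(\|y-z\|^2+r^2)^{1/2}>a/2$ from $z$, and at distance less than $b+2r\le5b$. It therefore lies in $5A$. $\square$

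**Construction of the coreset.** Metric facility location with weighted clients has a deterministic polynomial-time 3-approximation (Jain & Vazirani, 2001). Restricting the facilities to atoms of $\mu$ loses a factor of at most $2$. So we can compute a non-empty $F$ with

$$|F|+\lambda^{-1}\int\operatorname{dist}(x,F)\,d\mu\le6\,\Phi(\mu,\lambda).\tag{3}$$

Apply Lemma 3.3 to $d\tau=\operatorname{dist}(x,F)\,d\mu$, and then Lemma 3.2 to $X=F\cup X_0$. We obtain $O_d(\Phi(\mu,\lambda))$ rings $A$. Each satisfies $18A\cap F=\emptyset$ and, because $5(18A)=90A$ misses $X_0$, also $\tau(18A)<\lambda$.

Let $T_A$ be the linear map on measures that moves each atom in $18A$ to its nearest point of $F$, with ties broken in a fixed way. We seek non-negative weights $\nu$ on the atoms of $\mu$ such that $\eta=\mu-\nu$ satisfies the following conditions.

1. The total mass of $\eta$ is zero.
2. For every ring $A$ of the family, $\int_{18A}\operatorname{dist}(x,F)\,d\eta=0$.
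3. For every ring $A$ of the family, the functionals of Lemma 2.2 for $A$ vanish on $T_A\eta$.

This is a system of $O_d(\Phi(\mu,\lambda))$ linear equations, and $\nu=\mu$ solves it. While the support of $\nu$ is larger than the number of equations, move along a kernel vector on that support until a weight reaches zero. This gives a non-negative solution of the required size. (If the number of rings exceeds $n$, we simply return $\mu$. Opening all atoms shows that $\Phi\le n$, so the running time is as claimed.)

#### 3.1.1. Bounding the additive error

By condition 1, $M=\|U_\eta\|_\infty$ is finite. Fix a ring $A$ of the family. The triangle inequality and condition 2 give

$$\|U_\eta-U_{T_A\eta}\|_\infty\le\int_{18A}\operatorname{dist}(x,F)\,d(\mu+\nu)=2\tau(18A)\le2\lambda.$$

The measure $T_A\eta$ has no atoms in $18A$. By condition 3 and Lemma 2.2,

$$\sup_A|U_\eta|\le2\lambda+\tfrac12(M+2\lambda).$$

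The rings cover all but finitely many points, and $U_\eta$ is continuous. Hence $M\le3\lambda+M/2$, that is, $M\le6\lambda$. This proves Proposition 3.1. $\square$

#### 3.1.2. The multiplicative error

Translate and scale $P$ so that its centroid is $0$ and $\operatorname{cost}(0)=n$. This affects neither $\kappa$ nor the coreset property. Put $h(x)=\sqrt{1+\|x\|^2}$.

By convexity, $\operatorname{cost}(c)\ge n\|c\|$. Consequently $n\le\operatorname{cost}(c)+n\|c\|\le2\operatorname{cost}(c)$. Together with $\operatorname{cost}(c)\le n(1+\|c\|)$, this gives

$$nh(c)/\sqrt5\le\operatorname{cost}(c)\le\sqrt2\,nh(c).\tag{4}$$

The stereographic image $\hat x=(2x,\|x\|^2-1)/h(x)^2\in\mathbb S$ satisfies

$$\|\hat x-\hat y\|=\frac{2\|x-y\|}{h(x)h(y)},\qquad\|\hat x-e_{d+1}\|=\frac2{h(x)}.$$

Let $Z=\sum_{p\in P}h(p)\in[n,2n]$. To $P$ and to a weighted set $S$ we associate

$$\mu_P=\frac1Z\sum_{p\in P}h(p)\,\delta_{\hat p},\qquad\nu_S=\frac1Z\sum_{s\in S}w_sh(s)\,\delta_{\hat s}.$$

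Then $\mu_P$ is a probability measure. Every non-negative measure on its atoms is $\nu_S$ for some positively weighted $S\subseteq P$.

**Lemma 3.4.** *(i) If $\|U_{\mu_P-\nu_S}\|_{\mathbb S}\le\varepsilon/3$, then $S$ is an $\varepsilon$-coreset.*

*(ii) If $S$ is an $\varepsilon$-coreset, then $\|U_{\mu_P-\nu_S}\|_{\mathbb S}\le2\varepsilon$.*

*(iii) $\Phi(\mu_P,\varepsilon)=\Theta(\kappa(P,\varepsilon))$.*

*Proof.* We have $U_{\nu_S}(\hat c)=\frac{2}{Zh(c)}\sum_sw_s\|s-c\|$, and likewise for $\mu_P$. So the coreset condition reads $|U_{\mu_P-\nu_S}(\hat c)|\le\varepsilon U_{\mu_P}(\hat c)$. Here $U_{\mu_P}(\hat c)\ge1/3$ by (4), and $U_{\mu_P}(\hat c)\le2$ because $\mathbb S$ has diameter $2$. As the points $\hat c$ are dense in $\mathbb S$, (i) and (ii) follow.

For (iii), we compare connection costs in units of $1/(\varepsilon n)$. In $\kappa$, serving $p$ from $f$ costs $\Theta(\|p-f\|/h(p))$, and serving it from the origin costs $O(1)$. In $\Phi$, serving $\hat p$ from $\hat f$ costs $\Theta(\|p-f\|/h(f))$, and serving it from $e_{d+1}$ costs $\Theta(1)$. Since $h$ is 1-Lipschitz, the numbers

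$$\min\{1,\|p-f\|/h(p)\}\quad\text{and}\quad\min\{1,\|p-f\|/h(f)\}$$

are within a factor $2$ of each other. Thus a solution for $\kappa$, with $e_{d+1}$ added, gives a solution for $\Phi$ whose value is larger by at most a constant factor. In the other direction, discard $e_{d+1}$ and add the origin. $\square$

*Proof of Corollary 1.3.* The set $P_j=\{p\in P:2^j\le h(p)<2^{j+1}\}$ has at most $2n/2^j$ points. For $1\le2^j\le1/\varepsilon$, cover it by $k_j=\lceil(2^j\varepsilon)^{-d'/(d'+1)}\rceil$ balls of radius $O(2^jk_j^{-1/d'})$, and open their centers. By (4), the connection cost of $P_j$ is $O((2^j\varepsilon)^{-1}k_j^{-1/d'})=O(k_j)$. The $k_j$ sum to $O(\varepsilon^{-d'/(d'+1)})$. At most $2\varepsilon n$ points remain, and the origin serves them at total cost $O(1)$.

For the converse, take $P=\{1,\dots,g\}^d$ with $g=\lceil\varepsilon^{-1/(d+1)}\rceil$. If $|F|\le n/2$, then at least $n/2$ points are at distance at least $1/2$ from $F$. As $\operatorname{cost}(p)\le ng\sqrt d$, we get $\kappa\ge\min\{g^d/2,\,1/(4\varepsilon g\sqrt d)\}$. $\square$

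### 3.2. A Coreset in Linear Time

Proposition 3.1 and Lemma 3.4 already give the size bound of Theorem 1.1(a). To reduce the running time, we first compress the input by merge-and-reduce. The lower bound in Proposition 4.2, whose proof does not depend on this subsection, shows that the compression does not make the instance harder.

*Proof of Theorem 1.1(a).* Let $\lambda=\varepsilon/48$. Place the atoms of $\mu_P$ at the leaves of a complete binary tree with at most $2n$ leaves. At a node of height $i\ge1$ with mass $w>0$ below it, apply Proposition 3.1, with parameter $\lambda w/i^2$, to the sum of the children's measures.

A single facility shows that $\Phi\le1+2i^2/\lambda$ in this call, so the output has $O_d(i^2/\lambda)$ atoms. The total time is $\sum_in2^{-i}O_d((i/\lambda)^{O(1)})=O_d(n\varepsilon^{-O(1)})$. The measure $\mu'$ at the root satisfies

$$\|U_{\mu_P-\mu'}\|_\infty\le6\lambda\sum_ii^{-2}\le10\lambda.$$

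By Proposition 3.1, some measure with $O_d(\Phi(\mu_P,\lambda))$ atoms has its potential within $6\lambda$ of $U_{\mu_P}$, and hence within $16\lambda$ of $U_{\mu'}$. Proposition 4.2 and Lemma 3.4(iii) now give $\Phi(\mu',\lambda)\le16\,\Phi(\mu',16\lambda)=O_d(\kappa)$.

Apply Proposition 3.1 once more, to $\mu'$ with parameter $\lambda$. The result has $O_d(\kappa)$ atoms and total error at most $16\lambda=\varepsilon/3$. By Lemma 3.4(i) it is an $\varepsilon$-coreset. $\square$

### 3.3. A Coreset in High Dimensions

The binomial series gives $\sqrt{1-u}=1-\sum_{j\ge1}a_ju^j$ on $[-1,1]$, with $0<a_j\le j^{-3/2}$ and $\sum_ja_j=1$. So for $\eta$ of total mass zero on $\mathbb S$ and $q\in\mathbb S$,

$$U_\eta(q)=-\sqrt2\sum_{j\ge1}a_j\Big\langle\int x^{\otimes j}d\eta,\ q^{\otimes j}\Big\rangle.\tag{5}$$

Let $\mu_N$ be the empirical measure of $N$ independent samples from a probability measure $\mu$ on $\mathbb S$. The tensors $x^{\otimes j}$ are unit vectors, so $\mathbb E\|\int x^{\otimes j}d(\mu-\mu_N)\|^2\le1/N$. Therefore

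$$\mathbb E\,\|U_{\mu-\mu_N}\|_{\mathbb S}\le\sqrt{2/N}.\tag{6}$$

We also use the Gram–Schmidt walk.

**Theorem 3.5** (Bansal et al., 2018). *Given vectors $v_i$ of norm at most $L$, a randomized polynomial-time algorithm finds signs $\sigma_i$ such that $\mathbb E\exp\langle u,\sum_i\sigma_iv_i\rangle\le\exp(20L^2\|u\|^2)$ for every vector $u$.*

After multiplying all signs by one independent random sign, we may also assume $\mathbb E\sigma_i=0$.

*Proof of Theorem 1.1(b).* Let $\lambda=c\varepsilon$ for a small constant $c$, and put $\ell=\ln(1/\lambda)$ and $\theta=\lambda/(\sqrt d\,\ell^2)$. Let $N$ be the power of two in $[\lambda^{-2},2\lambda^{-2})$. Sample $\mu_N$ from $\mu_P$ and compute $F$ satisfying (3) for $\mu_N$. Evaluating an optimal solution for $\mu_P$ on the sample shows that $\mathbb E\,\Phi(\mu_N,\lambda)\le\Phi(\mu_P,\lambda)=O(\kappa)$.

Let $H=\sum_{j\le N}1/j=O(\ell)$, and define

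$$\Psi(x)=\big(a_j\sqrt j\,x^{\otimes j}\big)_{j\le N},\qquad\Xi(q)=\big(q^{\otimes j}/\sqrt j\big)_{j\le N}.$$

On $\mathbb S$ we have $\|x^{\otimes j}-y^{\otimes j}\|^2=2(1-\langle x,y\rangle^j)\le j\|x-y\|^2$. Hence $\|\Psi(x)-\Psi(y)\|\le\sqrt H\|x-y\|$ and $\|\Xi(q)\|=\sqrt H$. The inner product $\langle\Psi(x),\Psi(y)\rangle$ is an explicit polynomial of degree $N$ in $\langle x,y\rangle$. Factoring the Gram matrix thus represents the images of the samples in $\mathbb R^N$.

Initially all samples are active. In round $i=0,1,\dots,\log_2N$, every active sample has weight $\omega=2^i/N$, and we do the following.

1. Freeze each active sample $x$ with $\omega\operatorname{dist}(x,F)>\theta$.
2. Group the others by their nearest facility. Freeze one sample from each group of odd size, and pair up the rest within their groups.
3. Apply Theorem 3.5 to the vectors $\omega(\Psi(x)-\Psi(y))$ of the pairs. For each pair, add $\pm\omega(\delta_x-\delta_y)$ to the current measure according to its sign. This deletes one sample of the pair and doubles the other.

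After the last round no sample is active. Let $\nu$ consist of the frozen samples with their weights. We condition on $\mu_N$ and $F$.

*Size.* Step 2 freezes $O(\ell|F|)$ samples in total. Each sample frozen in step 1 contributes more than $\theta$ to $\int\operatorname{dist}(x,F)\,d\nu$, and $\mathbb E\nu=\mu_N$. So the expected size is at most

$$O(\ell|F|)+\theta^{-1}\int\operatorname{dist}(x,F)\,d\mu_N=O(\sqrt d\,\ell^2\,\Phi(\mu_N,\lambda)).$$

*Error.* Put $\eta=\mu_N-\nu$, which has total variation at most $2$. The terms $j>N$ of (5) contribute $O(N^{-1/2})=O(\lambda)$. The other terms sum to $-\sqrt2\langle\int\Psi\,d\eta,\Xi(q)\rangle$.

Paired samples are within distance $2\theta/\omega$, so the vectors in step 3 have norm at most $2\theta\sqrt H$. Applying Theorem 3.5 conditionally in each of the $O(\ell)$ rounds shows that, for fixed $q$, this sum is subgaussian with parameter $O(\theta H\sqrt\ell)$.

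The sphere has a $\lambda$-net of size at most $(3/\lambda)^{d+1}$, and $U_\eta$ is 2-Lipschitz. Therefore

$$\mathbb E\|U_\eta\|_{\mathbb S}=O(\lambda+\theta H\sqrt\ell\cdot\sqrt{d\ell})=O(\lambda).$$

Now average over the sample and use (6). If $c$ is small enough, Markov's inequality shows that with probability at least $9/10$ the size is $O(\sqrt d\,\ell^2\kappa)$ and $\|U_{\mu_P-\nu}\|_{\mathbb S}\le\varepsilon/3$. Lemma 3.4(i) then applies. Computing $\mu_P$ takes time $O(nd)$, and the remaining steps take time $O(n)+dN^{O(1)}$. $\square$

## 4. Lower Bound

We now show that if $\nu$ approximates the potential of $\mu$, then the atoms of $\nu$ serve $\mu$ at a small connection cost.

### 4.1. Queries Outside the Sphere

A coreset controls the error only on $\mathbb S$. The next lemma extends this control to any ambient space, with no dependence on the dimension.

**Lemma 4.1.** *If $\eta$ is a signed measure on $\mathbb S$ and $q$ lies in a Euclidean space containing $\mathbb R^{d+1}$, then $|U_\eta(q)|\le(1+\|q\|)\|U_\eta\|_{\mathbb S}$.*

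*Proof.* Let $\sigma$ be the uniform distribution on $\mathbb S$. The mean distance $\beta=\int\|x-y\|\,d\sigma(y)$ is the same for all $x\in\mathbb S$. Moreover $\beta\ge1$, since $\|x-y\|+\|x+y\|\ge2$.

We may assume $q\notin\mathbb S$. Its projection $q'$ to $\mathbb R^{d+1}$ then satisfies $2\|q'\|<1+\|q\|^2$. So there is a $z\in\mathbb R^{d+1}$ with $\|z\|<1$ and $z/(1+\|z\|^2)=q'/(1+\|q\|^2)$. Expanding the squares shows that $\|x-q\|/\|x-z\|$ is constant for $x\in\mathbb S$.

Let $Tx$ be the other endpoint of the chord from $x$ through $z$. Then $T$ is an involution of $\mathbb S$, and by similar triangles

$$\|Tx-Ty\|=\frac{(1-\|z\|^2)\|x-y\|}{\|x-z\|\,\|y-z\|}.$$

Writing $y=T(Ty)$, we obtain

$$\beta=\int\|Tx-y\|\,d\sigma(y)=\frac{1-\|z\|^2}{\|x-z\|}\int\frac{\|x-Ty\|}{\|Ty-z\|}\,d\sigma(y).$$

Hence there is a non-negative Borel measure $\pi$ on $\mathbb S$ with $\|x-q\|=\int\|x-y\|\,d\pi(y)$ for all $x\in\mathbb S$. Averaging over $x$ gives $\beta\,\pi(\mathbb S)\le1+\|q\|$. The lemma follows from $U_\eta(q)=\int U_\eta\,d\pi$. $\square$

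### 4.2. A Lower Bound for Arbitrary Weights

**Proposition 4.2.** *Let $\mu\ge0$ be a measure on $\mathbb S$, and let $\nu$ be a signed measure with $s\ge1$ atoms on $\mathbb S$. If $\|U_{\mu-\nu}\|_{\mathbb S}\le\lambda$, then $\Phi(\mu,\lambda)=O_d(s)$.*

*Proof.* Let $\eta=\mu-\nu$, and apply Lemma 3.2 to the support $X$ of $\nu$. Assign each atom $x\notin X$ of $\mu$ to a ring given by part (ii) of that lemma.

Consider a ring $A=A(z,a,b)$ to which some atom is assigned. All atoms assigned to it satisfy $\|x-z\|\le2\operatorname{dist}(x,X)\le4$. So $\|z\|\le5$, and we may replace $b$ by $\min\{b,5\}$. Put

$$\phi=\psi_{z,b}-\psi_{z,a/2},\qquad\text{where }\psi_{z,0}=0.$$

This function is non-negative, equals $\|x-z\|$ on $A$, and vanishes outside $2A$. In particular it vanishes on $X$. Lemma 4.1 gives $|U_\eta|\le16\lambda$ on $B(z,2b)$, so by Lemma 2.1(ii),

$$\int_A\|x-z\|\,d\mu\le\int\phi\,d\mu=\int\phi\,d\eta=O_d(\lambda).$$

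The atoms assigned to $A$ have $\operatorname{dist}(x,X)\le1000\|x-z\|$. Summing over the $O_d(s)$ rings gives $\int\operatorname{dist}(x,X)\,d\mu=O_d(s\lambda)$. Take $F=X$ in the definition of $\Phi$. $\square$

### 4.3. A Dimension-Free Lower Bound

**Proposition 4.3.** *Let $\mu$ be a probability measure on $\mathbb S$, and let $\nu\ge0$ have $s\ge1$ atoms on $\mathbb S$. If $\|U_{\mu-\nu}\|_{\mathbb S}\le\lambda\le1/8$, then $\Phi(\mu,\lambda)=O(s\ell^4)$, where $\ell=\ln(1/\lambda)$.*

*Proof.* Since $\Phi\le1+2/\lambda$, we may assume $s\le1/\lambda$. Let $X$ be the support of $\nu$. Averaging $U_{\mu-\nu}$ over $\mathbb S$ gives $\beta|1-\nu(\mathbb S)|\le\lambda$. So rescaling $\nu$ to a probability measure $\nu'$ changes its potential on $\mathbb S$ by at most $2\lambda$.

Take $N=\lceil\lambda^{-2}\rceil$. By (6) and the variance bound for a sample mean, some outcome of $\mu_N$ satisfies

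$$\|U_{\mu-\mu_N}\|_{\mathbb S}+\Big|\int\operatorname{dist}(x,X)\,d(\mu-\mu_N)\Big|\le3\lambda.$$

The measure $\eta=\mu_N-\nu'$ has mass zero, total variation at most $2$, and $\|U_\eta\|_{\mathbb S}\le6\lambda$. The union $Y$ of the supports of $\mu_N$ and $\nu'$ has at most $3\lambda^{-2}$ points. Let

$$W=\max\Big\{\int f\,d\eta:\ f\text{ is 1-Lipschitz on }Y\Big\}.$$

The choice $f=\operatorname{dist}(\cdot,X)$ gives $\int\operatorname{dist}(x,X)\,d\mu\le W+3\lambda$. It remains to prove $W=O(s\lambda\ell^4)$.

Let $\gamma_r$ be the density of $\mathcal N(0,r^2I)$ on $\mathbb R^{d+1}$, and define

$$V(r)=\|\gamma_r*\eta\|_{L^1},\qquad E(r)=\iint e^{-\|x-y\|^2/(4r^2)}\,d\eta(x)\,d\eta(y).$$

We bound $V$ by $E$, then $E$ by $W$, and finally $W$ by $V$.

*Step 1: $V(r)^2\le4sE(r)$.* The functions $\varphi_x=\sqrt{\gamma_r(\cdot-x)}$ are unit vectors in $L^2$, with $\langle\varphi_x,\varphi_y\rangle=e^{-\|x-y\|^2/(8r^2)}$. On their span, diagonalize the symmetric operator

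$$\sum_{x\in Y}\eta(\{x\})\,\varphi_x\otimes\varphi_x=\sum_i\theta_i\,v_i\otimes v_i,$$

with orthonormal $v_i$. Its trace is zero and $\sum_i\theta_i^2=E(r)$. It is a positive semidefinite operator minus one of rank at most $s$, so at most $s$ of the $\theta_i$ are negative. Evaluating both kernels on the diagonal gives $\gamma_r*\eta=\sum_i\theta_iv_i^2$. Hence

$$V(r)\le\sum_i|\theta_i|=2\sum_{\theta_i<0}|\theta_i|\le2\sqrt{sE(r)}.$$

*Step 2: for each $t\in(0,1]$, some $r\in[t,2t]$ has $r^2E(r)=O(\lambda\ell W)$.* For $y\in\mathbb S$, let

$$u(y)=\int\sqrt{\|x-y\|^2+t^2}\,d\eta(x).$$

This is the potential at $(y,t)\in\mathbb R^{d+2}$, so $|u|=O(\lambda)$ on $\mathbb S$ by Lemma 4.1.

Along a great circle $y(\zeta)$ we have $\langle x,y(\zeta)\rangle=\alpha_x\cos(\zeta-\zeta_x)$ with $0\le\alpha_x\le1$. For complex $\zeta$ with $|\operatorname{Im}\zeta|\le t/2$, this has modulus at most $\cosh(t/2)\le1+t^2/4$. The radicand $2+t^2-2\langle x,y(\zeta)\rangle$ then has positive real part and modulus at most $6$. So $u(y(\zeta))$ is holomorphic and bounded by $5$ on this strip.

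By the three-lines theorem, it is $O(\lambda^{1-1/\ell})=O(\lambda)$ for $|\operatorname{Im}\zeta|\le t/(2\ell)$. Cauchy's estimate now shows that $u$ is $O(\lambda\ell/t)$-Lipschitz on $\mathbb S$. Therefore $|\int u\,d\eta|=O(\lambda\ell W/t)$.

On the other hand, $\sqrt a=\frac2{\sqrt\pi}\int_0^\infty(1-e^{-a/(4r^2)})\,dr$ for $a\ge0$. Since $\eta$ has mass zero and $E\ge0$,

$$-\int u\,d\eta=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2/(4r^2)}E(r)\,dr\ge\frac12\int_t^{2t}E(r)\,dr.$$

This proves Step 2.

Let $J=\lceil\ell\rceil$. By Steps 1 and 2, we can choose $r_j\in[4^{-j},2\cdot4^{-j}]$ for $0\le j\le J$ with

$$r_jV(r_j)=O(\sqrt{s\lambda\ell W}).\tag{7}$$

*Step 3: $W=O(\sqrt\ell)\,\big(\lambda+\sum_jr_jV(r_j)\big)$.* Let $f$ attain $W$, shifted so that $|f|\le2$. Extend it to $\mathbb R^{d+1}$ by giving each point the value of its nearest point in $Y$.

Fix $x\in Y$ and a standard Gaussian vector $G$. If $z\in Y$ is nearest to $x+rG$, then $\|z-x\|^2\le2r\langle G,z-x\rangle$. Thus $|f(x+rG)-f(x)|$ is at most $2r$ times the largest absolute value of at most $|Y|$ standard normal variables. As $|Y|^{1/\ell}=O(1)$,

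$$\big(\mathbb E|f(x+rG)-f(x)|^\ell\big)^{1/\ell}=O(r\sqrt\ell).\tag{8}$$

Put $f_j=\gamma_{r_j}*f$. Since $r_J\le2\lambda$, (8) gives $|\int(f-f_J)\,d\eta|=O(\lambda\sqrt\ell)$. Also $|\int f_0\,d\eta|\le2V(r_0)\le2r_0V(r_0)$.

For $j\ge1$, write $f_j-f_{j-1}=\gamma_{r_j}*g_j$, where $g_j=f-\gamma_{r'}*f$ and $r'^2=r_{j-1}^2-r_j^2$. Jensen's inequality and (8), at the radii $r_j$ and $r_{j-1}\le8r_j$, give

$$(\mathbb E|g_j(x+r_jG)|^\ell)^{1/\ell}=O(r_j\sqrt\ell)\qquad\text{for all }x\in Y.$$

We apply Hölder's inequality with respect to the density $|\gamma_{r_j}*\eta|$, which is at most $\gamma_{r_j}*|\eta|$. This yields

$$\Big|\int(f_j-f_{j-1})\,d\eta\Big|\le\int|g_j|\,|\gamma_{r_j}*\eta|\le O(r_j\sqrt\ell)\,V(r_j)^{1-1/\ell}\le O(r_j\sqrt\ell)\,(V(r_j)+\lambda).$$

The last step uses $V^{1-1/\ell}\le(V+\lambda)\lambda^{-1/\ell}=e(V+\lambda)$. Summing over $j$ proves Step 3.

Step 3 and (7) give $W=O(\lambda\sqrt\ell+\ell^2\sqrt{s\lambda W})$, and hence $W=O(s\lambda\ell^4)$. $\square$

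*Proof of Theorem 1.2.* As $\varepsilon<1$, the coreset has a point of non-zero weight. By Lemma 3.4(ii), $\|U_{\mu_P-\nu_S}\|_{\mathbb S}\le2\varepsilon$, and by Lemma 3.4(iii), $\kappa=O(\Phi(\mu_P,2\varepsilon))$. Proposition 4.2 gives (a), and Proposition 4.3 gives (b) for $\varepsilon\le1/16$. For larger $\varepsilon$ we have $\kappa=O(1)$, so (b) is immediate. $\square$

## 5. Conclusion and Open Problems

In every fixed dimension, the smallest median coreset of an input has size proportional to a facility location value, and a coreset of that order can be found deterministically in time linear in $n$. In general dimension, the same value determines the optimum within a factor $O(\sqrt d\log^6(1/\varepsilon))$.

We do not know whether a single approximation ratio, polynomial in $d$ and independent of $\varepsilon$, is possible. A ratio substantially below $\sqrt d$ would require a parameter other than $\kappa$. It is also open whether the dimension-free lower bound holds with negative weights, since our proof needs a bound on their total absolute value. Finally, it would be interesting to characterize the optimal size of each input for $k$-median with $k\ge2$.

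## References

Afshani, P. and Schwiegelshohn, C. Optimal coresets for low-dimensional geometric median. *ICML*, 2024.

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

Arya, S. and Malamatos, T. Linear-size approximate Voronoi diagrams. *SODA*, 2002.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. Theorem 1.3 of arXiv:1708.01079.

Bansal, N., Cohen-Addad, V., Prabhu, M., Saulpic, D., and Schwiegelshohn, C. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. arXiv:2405.01339, 2024.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms*, 1, 1980.

Carmel, A., Krauthgamer, R., and Petruschka, N. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

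Cohen-Addad, V., Saulpic, D., and Schwiegelshohn, C. Improved coresets and sublinear algorithms for power means in Euclidean spaces. *NeurIPS*, 2021.

Cohen-Addad, V., Larsen, K. G., Saulpic, D., and Schwiegelshohn, C. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.

DeVore, R. and Ron, A. Approximation using scattered shifts of a multivariate function. *Trans. Amer. Math. Soc.*, 362, 2010.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.

Greengard, L. and Rokhlin, V. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

Har-Peled, S. and Kushal, A. Smaller coresets for $k$-median and $k$-means clustering. *Discrete Comput. Geom.*, 37, 2007.

Huang, L., Huang, R., Huang, Z., and Wu, X. On coresets for clustering in small dimensional Euclidean spaces. *ICML*, 2023.

Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

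Karnin, Z. and Liberty, E. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

Lieb, E. H. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann. of Math.*, 118, 1983.

Vybíral, J. A variant of Schur's product theorem and its applications. *Adv. Math.*, 368, 2020.
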